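# How Far from Concave Is the Throughput-Energy Curve? A Sharp Constant under a Network-Wide Energy Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Device power makes the optimal throughput-energy curve of a multi-hop wireless network non-concave. We determine by how much. We consider orthogonal links of equal bandwidth, a network-wide energy budget, and no per-node power limit. Let γ bound the SNR of any link whose transmission power equals the device power. We show that, up to an additive constant, the curve is concave within an explicit factor Γ(γ), whatever the topology and the number of sessions. The same factor bounds the gain from duty cycling the links, and a deterministic polynomial-time algorithm attains it to any desired accuracy. For example, Γ ≈ 1.60 at 10 dB. We then prove that, over directed networks with arbitrary link gains, Γ is best possible in all three roles. In particular, a better approximation ratio is NP-hard under randomized reductions. Finally, we show that once per-node power limits are allowed in such networks, neither the non-concavity nor the approximation ratio is bounded by any function of γ.**

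***Index Terms*—Network-wide energy, device power, duty cycling, randomized rounding, hardness of approximation.**

## I. Introduction

A radio link draws power as soon as it is switched on, however little traffic it carries. Jiang, Shi, Hou, Lou, and Sherali [1] included this device power in their study of the maximum throughput $\pi(P)$ under a network-wide budget $P$. They proved that the curve is nondecreasing and identified its starting and saturation points.

The curve need not be concave, and this matters to an operator. If $\pi(P/2)$ is far below $\pi(P)/2$, then running at full power for half of the time beats every fixed configuration at half power. We therefore ask three questions: (i) How far from concave can $\pi$ be? (ii) How much throughput is gained if each link may sleep for its own fraction of the time? (iii) How well can $\pi$ be approximated in polynomial time?

The method of [1] achieves any prescribed accuracy by solving a mixed-integer program, with no polynomial bound on the running time. In an earlier model with fractional link activity, the curve is concave [2]. The optimal duty cycle of a Gaussian link with a fixed overhead is also known [3]. These works do not bound the gap between the two modes of operation in a network.

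The closest algorithmic work minimizes the energy needed to route given unsplittable demands, with link costs $a_0+a_1x^k$ [4]–[6]. For fixed $k$, the ratio obtained in [5], [6] is of order $1+\max(a_0/a_1)^{1/k}$, with constants that grow with $k$. Without a fixed cost, Poisson moments govern randomized rounding [7], [8], and matching hardness is known for congestion games [9]. Our problem combines a fixed cost, an exponential power-rate function, splittable flows, and a hard budget. We know of no published approximation threshold for it.

Our contributions are as follows. They assume equal link bandwidths, and the first two assume that there is no per-node power limit.

- First, we convert any duty-cycled solution into an always-on solution within the same budget. It keeps a fraction $1/\Gamma$ of the throughput, less the throughput of one path. This bounds the answers to all three questions, for every topology and propagation model.
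- Second, we prove that $\Gamma$ is the exact worst-case answer to each question, for every $\gamma>0$. The lower bounds use directed links whose gains need not follow a path-loss law. The computational one assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
- Third, we show that adding a per-node power limit to the same networks makes both the non-concavity and the hardness factor arbitrarily large.

Section II gives the model and defines $\Gamma$. Section III presents the rounding algorithm, and Section IV proves the matching lower bounds. Section V evaluates the constant, and Section VI concludes.

## II. Network Model

### A. Energy Consumption and Routing

As in [1], the network is a directed graph whose links $l\in\mathcal L$ use orthogonal channels. Session $f$ has source $s(f)$, destination $d(f)$, weight $w(f)>0$, and rate $r(f)$, and may use several paths. The throughput is $U=\sum_f w(f)r(f)$, and $w_{\max}$ is the largest weight.

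All links have bandwidth $B$, as in the experiments of [1]. We measure rates in nats per second per hertz, and power in units of the device power $P_d$. For a link with channel gain $h_l$ and noise density $\eta$, define the *normalized gain*
$$\gamma_l=\frac{h_lP_d}{\eta B}.$$
A *$\gamma$-network* is one with $0<\gamma_l\le\gamma$ for all links.

To carry a load $x$, link $l$ needs transmission power $(e^x-1)/\gamma_l$. Its energy consumption rate is thus
$$c_l(0)=0,\qquad c_l(x)=1+\frac{e^x-1}{\gamma_l}\quad(x>0).$$
Writing $x_l$ for the total load on $l$, the problem is

$$\textbf{OPT:}\qquad \pi(P)=\max\Big\{U:\ \text{flow balance holds and }\sum_l c_l(x_l)\le P\Big\}.$$

The formulation in [1] also limits the total transmission power of each node to $P_{\max}$. That limit is redundant when $P_{\max}\ge P$. We impose it only where we say so.

Every $c_l$ is nondecreasing. We may therefore discard circulations and regard a flow as a sum of simple paths.

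### B. Duty Cycling

Let $\psi(r)=(r-1)e^r+1$, which is an increasing bijection of $[0,\infty)$. The tangent to the exponential at $r$ gives
$$e^x-1\ \ge\ e^r x-\psi(r). \tag{1}$$
The derivative of $c_l(x)/x$ has the sign of $\psi(x)-\gamma_l$. Link $l$ is therefore most efficient at the rate $R_l=\psi^{-1}(\gamma_l)$.

A link may also carry an average load $x$ by sending at rate $x/\tau$ for a fraction $\tau$ of the time, with the relays buffering data. As in [3], its least average consumption is then
$$\bar c_l(x)=\min_{0<\tau\le1}\tau\,c_l(x/\tau)=\begin{cases}e^{R_l}x/\gamma_l,&x\le R_l,\\ c_l(x),&x\ge R_l.\end{cases} \tag{2}$$
This function is convex and increasing, and $(e^x-1)/\gamma_l\le\bar c_l(x)\le c_l(x)$.

Let **OPT-D** be the convex program obtained from OPT by replacing $c_l$ with $\bar c_l$. Its value $\bar\pi(P)$ is concave in $P$, and $\bar\pi\ge\pi$.

### C. The Constant

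Given $\gamma>0$, define
$$R=\psi^{-1}(\gamma),\qquad b=\frac{\gamma}{e^R-1}=\frac{R}{1-e^{-R}}-1,\qquad \rho=\ln(1+b),\qquad \boxed{\ \Gamma=\frac{b}{\ln(1+b)}\ }. \tag{3}$$
Since $(1-e^{-R})/R=\int_0^1e^{-Ru}\,du$, the number $b$ increases with $\gamma$. Since $R<e^R-1$, we have $0<\rho<R$.

## III. From Duty-Cycled to Always-On Operation

We cut a duty-cycled flow into portions of size $b$ and replace each portion by one random path of the smaller rate $\rho$. Each path sent through a link multiplies $e^{x_l}$ by $1+b$, so the expected transmission power has a product form. The value of $b$ is chosen so that the resulting savings pay for keeping the devices on.

### A. The Energy of One Link

**Lemma 1:** Let $\gamma_l\le\gamma$. Let $N$ be a finite sum of independent Bernoulli variables, and put $x=b\,\mathbb E N$. Then $\mathbb E\,c_l(\rho N)\le\bar c_l(x)$.

**Proof** Let the success probabilities be $p_1,\dots,p_I$, and define
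$$A_i=\prod_{j\le i}(1-p_j),\qquad T_i=\prod_{j\le i}(1+bp_j),\qquad X_i=b\sum_{j\le i}p_j .$$
Then $T_i\le e^{X_i}$. Because $e^\rho=1+b$,
$$\mathbb E\,c_l(\rho N)=1-A_I+\frac{T_I-1}{\gamma_l}. \tag{4}$$
Write $r=R_l$. If $x\ge r$, then (4) is at most $1+(e^x-1)/\gamma_l=\bar c_l(x)$.

Suppose that $x<r$. Append probabilities $p_{I+1},\dots,p_J$ so that $X_J=r$, and put
$$D_i=\gamma_l(1-A_i)+T_i-1-e^rX_i .$$
By (2) and (4), we must show $D_I\le0$. At the two ends,
$$D_0=0,\qquad D_J\le\gamma_l+e^r-1-re^r=0.$$

Let $\kappa_i=\gamma_lA_i/b+T_i$. Direct subtraction gives
$$D_i-D_{i-1}=bp_i(\kappa_{i-1}-e^r),\qquad \kappa_i-\kappa_{i-1}=p_i\Big[bT_{i-1}-\frac{\gamma_l}{b}A_{i-1}\Big].$$
The bracket is nondecreasing in $i$. Hence $\kappa_i$ is first nonincreasing and then nondecreasing.

Since $b$ increases with $\gamma$, we have $b\ge\gamma_l/(e^r-1)$, which means $\kappa_0\le e^r$. Thus, if $\kappa_i$ ever exceeds $e^r$, it does so from then on. It follows that $D_i$ is also first nonincreasing and then nondecreasing. Therefore $D_I\le\max\{D_0,D_J\}=0$. □

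### B. Rounding a Network Flow

We use randomized path rounding and the method of conditional expectations [10], [11]. To control the throughput in every outcome, we arrange the paths in sorted unit slots, a device due to Shmoys and Tardos [12].

**Algorithm 1:** Input: a feasible solution to OPT-D.

1. Decompose it into simple paths $Q_1,\dots,Q_m$ with rates $z_1,\dots,z_m$, in nonincreasing order of session weight.
2. Starting from 0, lay half-open intervals of lengths $z_1/b,\dots,z_m/b$ end to end. Let $I=\lceil\sum_j z_j/b\rceil$.
3. For $i=1,\dots,I$, draw $u_i$ independently and uniformly from $[i-1,i)$. Select the path whose interval contains $u_i$, if there is one.
4. For each selection, send rate $\rho$ along the selected path. Switch off all unused links.

**Theorem 1:** For every $\gamma$-network without a per-node limit and every $P\ge0$,
$$\frac{\bar\pi(P)}{\Gamma}-\rho\,w_{\max}\ \le\ \pi(P)\ \le\ \bar\pi(P). \tag{5}$$
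Consequently, for all $P_1,P_2\ge0$ and $\theta\in[0,1]$,
$$\pi\big(\theta P_1+(1-\theta)P_2\big)\ \ge\ \frac{\theta\pi(P_1)+(1-\theta)\pi(P_2)}{\Gamma}-\rho\,w_{\max}. \tag{6}$$

**Proof** Run Algorithm 1 on a solution with loads $x_l$ and throughput $\bar U$. The number of selections through link $l$ is a sum of independent Bernoulli variables with mean $x_l/b$. By Lemma 1, the expected total consumption is at most $\sum_l\bar c_l(x_l)\le P$. Some outcome therefore meets the budget.

Let $W(u)$ be the weight of the path whose interval contains $u$, with $W=0$ beyond the last interval. Then $W$ is nonincreasing and has integral $\bar U/b$. In every outcome, $W(u_i)\ge\int_i^{i+1}W$. The throughput is thus
$$\rho\sum_{i=1}^I W(u_i)\ \ge\ \rho\int_1^\infty W\ \ge\ \frac{\bar U}{\Gamma}-\rho\,w_{\max}.$$
Taking $\bar U=\bar\pi(P)$ proves (5). Inequality (6) follows because $\bar\pi$ is concave and $\bar\pi\ge\pi$. □

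Some additive term is necessary in (5), since $\pi$ vanishes until the budget can switch on a whole path.

**Corollary 1:** Fix $\gamma,\xi>0$. For $\gamma$-networks without a per-node limit, there are deterministic polynomial-time algorithms that find feasible solutions to OPT with

1. $U\ge(1-\xi)\pi(P)/\Gamma-\rho\,w_{\max}$;
2. $U\ge(1-\xi)\pi(P)/(3\Gamma)$.

The proof is in the appendix. The second guarantee covers small budgets, where the additive term dominates the first.

## IV. Optimality of the Constant

We now build networks whose efficiency depends on whether many low-rate sessions can share long chains of strong links. Sharing will be possible when a system of constraints is nearly satisfiable. When little sharing is possible, the energy per unit of throughput rises by the factor $\Gamma$.

### A. The Construction

Fix $\gamma>0$ and put
$$\sigma=\psi(\rho),\qquad \alpha=\frac1\sigma-\frac1\gamma,\qquad \mu=\frac{e^R}{\gamma},\qquad \nu=\mu+\alpha .$$
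Since $\rho<R$, we have $\alpha>0$. A link of normalized gain $\gamma$ consumes at least $\mu x$ at load $x$, and exactly $\mu R>1$ at load $R$. Moreover, $\nu=1/\sigma+1/b$ and $b+\sigma=\rho e^\rho$, so
$$\frac{e^\rho}{\sigma}=\Gamma\nu. \tag{7}$$

Let $t$ be an integer that is large in terms of $\gamma$, and set $\Delta=t^3$ and $\ell=t^4$. From here on, constants in $O(\cdot)$ depend only on $\gamma$.

A *constraint graph* is a simple graph $H=(V,E)$ with $n$ vertices, together with a label set $\Sigma$ and, for each edge, a set of allowed label pairs. It is *admissible* if:

- every degree is at most $2\Delta$;
- $|E|\ge(1-2/t)\Delta n$;
- every cycle has at least $2t^2$ edges.

From an admissible $H$, repeatedly remove the edges of a simple path with $t+1$ edges until no such path remains. The remainder is a forest, because any cycle would contain such a path.

Each removed path defines a session of weight 1. The *route* of the session is the sequence of the $t$ interior vertices of the path. Routes are edge-disjoint, and each vertex lies on at most $\Delta$ of them. The number of sessions is therefore at most $\Delta n/t$, and at least
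$$\frac{|E|-n}{t+1}=(1-O(1/t))\frac{\Delta n}{t}.$$

The network has three kinds of links.

- **Trunks.** For each $(v,a)\in V\times\Sigma$, there is a separate directed chain of $\ell$ links.
- **Access links.** Each session $f$ has its own nodes $s(f),s'(f),d(f)$, and a link from $s(f)$ to $s'(f)$.
- **Connectors.** Let $v_1,\dots,v_t$ be the route of $f$. Join $s'(f)$ to the start of every trunk $(v_1,a)$, and join the end of every trunk $(v_t,a)$ to $d(f)$. Join the end of $(v_i,a)$ to the start of $(v_{i+1},a')$ whenever the edge $v_iv_{i+1}$ allows $(a,a')$.

Access links have normalized gain $1/(\alpha t\ell)$, and all other links have normalized gain $\gamma$. For large $t$, this is a $\gamma$-network. We will also consider it under the per-node limit
$$P_{\max}=\alpha t\ell\,(e^{R/\Delta}-1). \tag{8}$$

**Lemma 2:** There is a constant $C=C(\gamma)>0$ with the following property. Put $K^*=(1+C/t)\nu Rn$, so that $K^*>n$. If some labeling of $H$ violates at most $\Delta n/t^2$ edges, then
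$$\pi(\ell K^*)\ge(1-O(1/t))\frac{K^*}{t\nu}.$$
The same bound holds under the limit (8).

**Proof** Routes are edge-disjoint, so $(1-O(1/t))\Delta n/t$ of them contain no violated edge. Give each such session rate $R/\Delta$ along the trunks chosen by the labeling. The throughput is $(1-O(1/t))Rn/t$.

The consumption has three parts.

- At most $n$ trunks are used, each with load at most $R$. They consume at most $n\ell\mu R$.
- Transmission on access links consumes at most $(\Delta n/t)\,\alpha t\ell(e^{R/\Delta}-1)=(1+O(1/t))\,n\ell\alpha R$.
- Connectors and access-link devices consume at most $(\Delta n/t)(t+2)\mu R=O(n\ell/t)$.

The total is at most $\ell K^*$ for a suitable $C$.

Every source meets (8). Any other node forwards a total rate of at most $R$ over links of normalized gain $\gamma$. Since $e^x-1$ is superadditive, its transmission power is at most $(e^R-1)/\gamma$. For large $t$, this is below $\alpha t^2R\le P_{\max}$. □

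A set $S\subseteq V\times\Sigma$ *covers* an edge $uv$ if it contains elements $(u,a)$ and $(v,a')$ such that the edge allows $(a,a')$. We call $H$ *$K$-sparse* if every $S$ with $|S|\le K$ covers at most $|S|+2K/t$ edges.

The next proof uses large girth to exclude unintended paths, as in [13].

**Lemma 3:** If $H$ is $K$-sparse, then
$$\pi(\ell K)\le(1+O(1/t))\frac{K}{t\,\Gamma\nu}.$$
Under the limit (8), the optimal throughput at budget $\ell K$ is $O(K/t^2)$.

**Proof** Decompose a feasible flow into simple paths. A path of session $f$ traverses whole trunks, and their vertices form a walk in $H$ between the ends of the route of $f$. Call the path *regular* if this walk is the route.

Connectors traverse each edge of $H$ in at most one direction, so the walk never backtracks. Two distinct non-backtracking walks with the same ends have a cycle in their union. An irregular path therefore traverses at least $t^2$ trunks.

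If irregular paths carry total rate $Z$, the trunks consume at least $\mu\ell t^2Z$. Hence $Z\le K/(\mu t^2)$. Delete these paths, which preserves feasibility.

Let $Y$ be the remaining throughput, $F$ the number of sessions with positive rate, and $S$ the set of trunks in use. Device power alone gives $|S|\le K$. The set $S$ covers all $t-1$ edges on each of the $F$ routes, so $(t-1)F\le|S|+2K/t$. Consequently,
$$F=O(K/t),\qquad tF-|S|\le O(K/t). \tag{9}$$

Now apply (1) with $r=\rho$. An active trunk link with load $x$ consumes at least
$$1+\frac{e^\rho x-\sigma}{\gamma}=\alpha\sigma+\frac{e^\rho x}{\gamma}.$$
An active access link with load $x$ consumes at least $\alpha t\ell(e^\rho x-\sigma)$. The loads of the trunks sum to $tY$, and those of the access links sum to $Y$. Adding these bounds and dividing by $\ell$ gives
$$K\ \ge\ \alpha\sigma|S|+\frac{e^\rho tY}{\gamma}+\alpha t(e^\rho Y-\sigma F)\ =\ \frac{e^\rho}{\sigma}\,tY-\alpha\sigma\,(tF-|S|).$$
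By (7) and (9), $Y\le(1+O(1/t))K/(t\Gamma\nu)$. Adding $Z$ proves the first claim.

Under (8), every session has rate at most $R/\Delta$. Then $Y+Z\le FR/\Delta+Z=O(K/t^2)$. □

### B. Non-Concavity and the Gain from Duty Cycling

**Theorem 2:** Let $\gamma>0$, $1\le\Gamma'<\Gamma$, and $C_0\ge0$. There are a $\gamma$-network with unit weights and no per-node limit, a budget $P$, and $\theta\in(0,1)$ such that
$$\pi(\theta P)\ <\ \frac{\theta\,\pi(P)}{\Gamma'}-C_0. \tag{10}$$
Hence $\Gamma$ cannot be reduced in (5) or (6), even with a larger additive constant.

**Proof** For a positive integer $K$, take a $2\Delta$-regular graph whose girth exceeds $\max\{2t^2,K\}$. Regular graphs of every degree at least 3 and arbitrarily large girth exist [14]. Use a single label, and let every edge allow the only label pair.

This graph is admissible, and its labeling violates no edge. It is $K$-sparse because any set of at most $K$ vertices induces a forest. Also $K<n<K^*$.

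Put $P=\ell K^*$ and $\theta=K/K^*$. Lemmas 2 and 3 give
$$\theta\pi(P)\ge(1-O(1/t))\frac{K}{t\nu},\qquad \pi(\theta P)\le(1+O(1/t))\frac{K}{t\,\Gamma\nu}.$$
Choosing first $t$ and then $K$ large proves (10), which contradicts any smaller constant in (6). It does the same for (5), because $\bar\pi(\theta P)\ge\theta\bar\pi(P)\ge\theta\pi(P)$. □

Thus the worst-case gain from duty cycling is already approached by switching the whole network on and off at once.

### C. The Approximation Threshold

We use the following theorem of Minzer and Zheng [15, Theorem 1.3].

*For all $\varepsilon,\tau>0$, there are arbitrarily large $q$ for which the following problem is NP-hard. Given a bipartite system of two-variable constraints with at most $q$ labels per variable, distinguish the YES case, where some labeling satisfies a fraction at least $1-\tau$ of the constraints, from the NO case, where no labeling satisfies more than a fraction $q^{-(1-\varepsilon)}$.*

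We sparsify these instances by random sampling, following Lee and Manurangsi [16]. We need their argument for sets of labels and for graphs of large girth, so the appendix proves the next lemma in full.

**Lemma 4:** Fix a sufficiently large $t$ and any $n_0$. For suitable $\varepsilon,\tau,q$, a randomized polynomial-time reduction maps the instances above to constraint graphs with $n\ge n_0$ vertices. With probability at least $2/3$, the output is admissible and:

1. in the YES case, some labeling violates at most $\Delta n/t^2$ edges;
2. in the NO case, it is $K$-sparse for every $K\ge n$.

**Theorem 3:** Let $\gamma>0$, $1\le\Gamma'<\Gamma$, and $C_0\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds a feasible solution to OPT with
$$U\ge\pi(P)/\Gamma'-C_0$$
on all $\gamma$-networks with unit weights and no per-node limit.

**Proof** Apply Lemma 4, build the network of Section IV-A, and set $P=\ell K^*$. Suppose that the reduction succeeds. In the YES case, Lemma 2 shows that such an algorithm returns
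$$U\ge(1-O(1/t))\frac{K^*}{t\,\Gamma'\nu}-C_0.$$
In the NO case, Lemma 3 gives
$$U\le(1+O(1/t))\frac{K^*}{t\,\Gamma\nu}.$$
Choose first $t$ and then $n_0$ large. Since $K^*>n_0$, the two ranges are separated, so the algorithm distinguishes the cases with probability at least $2/3$.

To make the data rational, round the gains down and the budget up by suitable factors $1\pm O(1/t)$. This changes the consumption of any flow by a factor $1+O(1/t)$ and preserves both estimates. □

Together, Corollary 1 and Theorem 3 identify $\Gamma$ as the asymptotic approximation threshold of OPT on $\gamma$-networks.

### D. Per-Node Power Limits

**Theorem 4:** Fix $\gamma>0$, and allow an instance to specify a per-node limit $P_{\max}$, as in [1]. Then, for *every* $\Gamma'\ge1$ and $C_0\ge0$, some $\gamma$-network with unit weights satisfies (10). Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm guarantees $U\ge\pi(P)/\Gamma'-C_0$ on all such networks.

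**Proof** Repeat the proofs of Theorems 2 and 3 under the limit (8), rounded up if necessary. By Lemma 2, the throughput per unit of budget in the favorable case is still at least $(1-O(1/t))/(t\ell\nu)$. By Lemma 3, it is now $O(1/(t^2\ell))$ in the other case. The ratio tends to infinity with $t$. □

## V. Numerical Results

Table I evaluates (3).

**TABLE I.** The efficient link rate $R$, the path rate $\rho$, and the constant $\Gamma$.

| $\gamma$ | $R$ | $\rho$ | $\Gamma$ |
|---|---|---|---|
| −10 dB | 0.39 | 0.19 | 1.10 |
| 0 dB | 1.00 | 0.46 | 1.27 |
| 10 dB | 2.10 | 0.87 | 1.60 |
| 20 dB | 3.63 | 1.32 | 2.07 |
| 30 dB | 5.42 | 1.69 | 2.62 |

As $\gamma\to0$, we have $R\sim\sqrt{2\gamma}$ and $b\sim R/2$, so $\Gamma-1\sim\sqrt{\gamma/8}$. This quantifies how concavity returns as the device power vanishes.

As $\gamma\to\infty$, we have $b\sim R\sim\ln\gamma$, so
$$\Gamma\sim\frac{\ln\gamma}{\ln\ln\gamma}.$$
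The path rate $\rho$ is then only about $\ln R$, far below the rate at which the best link is most efficient.

## VI. Conclusions

For equal-bandwidth links under a network-wide budget alone, the constant $\Gamma$ answers three questions. Up to an additive constant in throughput, it is the worst-case non-concavity of the throughput-energy curve and the worst-case gain from duty cycling. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it is also the threshold for polynomial-time approximation. Per-node power limits remove any such constant, so the two kinds of energy constraint differ in both structure and complexity.

Our upper bounds hold for every propagation model, while our lower bounds use freely chosen, non-reciprocal gains. We have not determined the best constants for a fixed path-loss law or for unequal bandwidths.

## Appendix

**Proof of Corollary 1** For part 1, solve the convex program OPT-D and decompose the solution into polynomially many paths. Every load is at most $\ln(1+\gamma P)$, so
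$$I\le1+|\mathcal L|\ln(1+\gamma P)/b,$$
which is polynomial in the input size.

Fix the selections in Step 3 one at a time, always choosing an outcome that minimizes the conditional expected consumption. There are at most $m+1$ outcomes per selection, and (4) evaluates each conditional expectation. The final solution meets the budget. It also meets the throughput bound in the proof of Theorem 1, which holds for every outcome.

For finite precision, solve OPT-D at budget $(1-\xi/3)P$ to relative accuracy $\xi/3$. By concavity of $\bar\pi$, this retains a fraction at least $1-2\xi/3$ of the throughput. The spare budget and the remaining tolerance absorb the errors of evaluating (3) and (4) to polynomially many bits.

For part 2, assume $\pi(P)>0$. For a path $Q$, let $a(Q)=\sum_{l\in Q}1/\gamma_l$. Used alone at rate $y>0$, this path consumes $|Q|+a(Q)(e^y-1)$. The best single-path throughput $U_1$ can thus be found by minimizing $a(Q)$ for each session and each hop bound, using the Bellman–Ford algorithm.

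Call a session *light* if $w(f)\le U_1/\rho$, and *heavy* otherwise. Let $U_2$ be the throughput obtained by rounding OPT-D restricted to the light sessions. By the proof of Theorem 1, light sessions contribute at most $\Gamma(U_2+U_1)$ to any feasible solution of OPT.

Take an optimal solution with paths $Q_j$, rates $z_j$, weights $w_j$, and total transmission power $P_T$. Since $e^x-1\ge x$,
$$\sum_jz_j\,a(Q_j)\le P_T.$$
Also $|Q_j|+P_T\le P$. Hence $Q_j$ alone is feasible at rate $y_j=\ln(1+P_T/a(Q_j))$, and so $w_jy_j\le U_1$.

For a heavy session, this forces $y_j<\rho$. Since $(e^y-1)/y$ is increasing,
$$\frac{w_jP_T}{a(Q_j)}=w_j(e^{y_j}-1)\le\Gamma w_jy_j\le\Gamma U_1.$$
Multiplying by $z_j\,a(Q_j)/P_T$ and summing shows that heavy sessions contribute at most $\Gamma U_1$. Therefore
$$\pi(P)\le\Gamma(2U_1+U_2)\le3\Gamma\max\{U_1,U_2\}.$$
Return the better of the two solutions. Finite precision is handled as in part 1. □

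**Proof of Lemma 4** Take $\varepsilon=1/(t+1)$ and $\tau=t^{-3}$, and let $q$ be large in terms of $t$. Let the input system have $m$ constraints. Pad its label sets to size $q$ with labels that occur in no allowed pair.

*Sampling.* Put $k=\max\{n_0,(2\Delta)^{2t^2}\}$. Replace each variable $u$ by $k\deg(u)$ copies, which gives $n=2mk$ vertices. Draw $M=(1-1/t)\Delta n$ edges independently. For each draw, choose a uniformly random constraint and a uniformly random copy of each of its two variables. The edge inherits the allowed pairs of the constraint.

A draw contains a given vertex with probability $2/n$. It joins two given vertices with probability at most $2/(nk)$.

*Admissibility.* Each degree has mean and variance at most $2\Delta$. Its expected excess over $2\Delta$ is therefore at most $\sqrt{2\Delta}$.

Count a pair of parallel edges as a cycle of length 2. The expected number of cycles of length $j$ is at most
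$$M^j\cdot n\Big(\frac2n\Big)^{j-1}\frac{2}{nk}\ \le\ \frac nk(2\Delta)^j .$$
The sum over $2\le j<2t^2$ is at most $n$.

Delete the excess edges at every vertex, and one edge from each of these short cycles. The expected number of deletions is $O(nt^{3/2})$. By Markov's inequality, at most $\Delta n/t=nt^2$ edges are deleted, except with probability $O(t^{-1/2})$. The resulting graph $H$ is then admissible.

*The YES case.* Give each copy the label of its variable in a good labeling. The expected number of violated edges is at most $\Delta n/t^3$. This number exceeds $\Delta n/t^2$ with probability at most $1/t$.

*The NO case.* Call $S\subseteq V\times\Sigma$ *thin* if it contains at most $2\Delta$ labels at each vertex. Fix a thin $S$, and let $p$ be the probability that it covers a random draw.

Label the original system as follows. For each variable, independently choose a random copy and then a random label of that copy in $S$, using any label if there is none. In expectation, this satisfies a fraction at least $p/(2\Delta)^2$ of the constraints. Hence
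$$p\le4\Delta^2q^{-t/(t+1)}.$$

Let $j$ be the least integer greater than $|S|+(|S|+n)/t$. If $j>M$, then $S$ cannot cover $j$ draws. Otherwise, it covers at least $j$ draws with probability at most
$$\binom Mj p^j\ \le\ (8\Delta^2)^{\Delta n}\,q^{-|S|-n/(t+1)}.$$
Now $\sum_{S\subseteq V\times\Sigma}q^{-|S|}=(1+1/q)^{qn}\le e^n$. The probability that some thin $S$ covers more than $|S|+(|S|+n)/t$ draws is therefore at most
$$\Big(e\,(8\Delta^2)^{\Delta}\,q^{-1/(t+1)}\Big)^n,$$
which is below $1/t$ for large $q$.

Suppose that this event does not occur. Let $K\ge n$, and let $S$ be any set with $|S|\le K$. For each edge of $H$ covered by $S$, keep one pair of elements that covers it. Degrees in $H$ are at most $2\Delta$, so the kept elements form a thin subset of $S$ that covers the same edges. The number of these edges is thus at most
$$|S|+(|S|+n)/t\le|S|+2K/t,$$
and $H$ is $K$-sparse.

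In both cases, the total failure probability is $O(t^{-1/2})$, which is less than $1/3$ for large $t$. □
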